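# A Short Proof of Strong Global Convergence for a Family of Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Shultz, Schnabel and Byrd, with its hypotheses and conclusions unchanged. The objective function is twice continuously differentiable and bounded below, and its Hessian is bounded. With bounded model Hessians and a Cauchy decrease condition on the steps, the gradients tend to zero. With exact Hessians and the further step conditions of that theorem, a convergent sequence of iterates has a limit with positive semi-definite Hessian and, if the Hessian is Lipschitz continuous, the iterates converge quadratically to any limit point where it is positive definite. The main simplification is that $f(x_k)-c\|\nabla f(x_k)\|^2$ is nonincreasing for a suitable $c>0$. This one-line fact replaces the usual argument with exit times or interlaced subsequences.

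## 1. Introduction

Shultz, Schnabel and Byrd [1985] analyzed a general trust region scheme for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable. Their Theorem 2.2, which builds on Powell [1975], Thomas [1975] and Sorensen [1982], gives conditions for (I) convergence of the gradients to zero, (II) quadratic convergence, and (III) second order stationarity. Our aim is to prove all three parts more simply.

It is easy to see that the gradient norms cannot stay bounded away from zero. The difficulty is to exclude oscillation, and the standard proofs do so by following the iterates over a whole excursion. Shultz, Schnabel and Byrd place a ball around an iterate, show that the sequence leaves it, and sum the decreases of $f$ up to the first exit, distinguishing two cases. Nocedal and Wright [2006, Thm. 4.6] do the same. Conn, Gould and Toint [2000, Thm. 6.4.6], following Thomas, sum between two interlaced subsequences. The recent treatment of Rieussec and Bastin [2026a, Thm. 2.4] refers to these books for this step. Concise analyses are available when the radius is tied to a measure of stationarity (Curtis, Lubberts and Robinson [2018]; Rieussec and Bastin [2026b, Cor. 3.3]), but the general scheme imposes no such tie.

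We look at a single step instead. In one step, the squared gradient norm cannot fall by more than a fixed multiple of the decrease in $f$. The gradient norms therefore have a limit, and only the easy case remains. Once this is known, one lower bound on the radius serves all three parts.

The ingredients have precedents. The function $f-c\|\nabla f\|^2$ is the smooth case of the forward-backward envelope (Patrinos and Bemporad [2013]; Themelis, Stella and Patrinos [2018]). Bottou, Curtis and Nocedal [2018, Cor. 4.12] obtain a limit for the stochastic gradient method by controlling the increments of the expected squared gradient norm, and Tao [1997] uses a related device in continuous time. We know of no earlier use of this monotonicity along trust region iterates. The ideas in parts II and III are classical, and we only shorten them. In particular, the capture argument in part II is a direct form of the reasoning behind Moré and Sorensen [1983, Lemma 4.10] and the capture theorem in Bertsekas [1999].

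Section 2 contains the algorithm, the theorem and the complete proof, which uses only elementary calculus. Section 3 records what the monotonicity gives for other algorithms.

Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.
- $g$ and $H$ denote the gradient and Hessian of $f$.
- $f_k$, $g_k$, $H_k$ are the values of $f$, $g$, $H$ at $x_k$, and $G_k=\|g_k\|$.
- $\lambda_1(B)$ is the least eigenvalue of a symmetric matrix $B$.

## 2. Convergence of the general algorithm

A *step rule* assigns to each vector $g$, symmetric matrix $B$ and radius $\Delta>0$ a step $p=p(g,B,\Delta)$ with $\|p\|\le\Delta$. Its predicted reduction is

$$\operatorname{pred}(g,B,\Delta)=-g^Tp-\tfrac12p^TBp .$$

At iteration $k$, with model Hessian $B_k$, we write

$$p_k(\Delta)=p(g_k,B_k,\Delta),\qquad \operatorname{pred}_k(\Delta)=\operatorname{pred}(g_k,B_k,\Delta),\qquad \operatorname{ared}_k(\Delta)=f_k-f(x_k+p_k(\Delta)).$$

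Let $N_k=\|B_k^{-1}g_k\|$ if $B_k$ is positive definite, and $N_k=\infty$ otherwise.

**Algorithm 2.1.** Fix $\gamma_1,\eta_1,\eta_2\in(0,1)$ and $x_1\in R^n$. Say that a radius $\Delta$ *fails at iteration $k$* if $\operatorname{ared}_k(\Delta)<\eta_2\operatorname{pred}_k(\Delta)$. For $k=1,2,\dots$, choose a symmetric $B_k$ and a radius $\Delta_k>0$ such that

(a) $\operatorname{ared}_k(\Delta_k)\ge\eta_1\operatorname{pred}_k(\Delta_k)$;

(b) if $k\ge2$, then $\Delta_k\ge\Delta_{k-1}$, or $\Delta_k\ge N_{k-1}$, or some radius $\Delta\le\Delta_k/\gamma_1$ fails at iteration $k-1$ or $k$.

Then set $p_k=p_k(\Delta_k)$ and $x_{k+1}=x_k+p_k$.

This is the scheme of Shultz, Schnabel and Byrd with $\Delta_1$ left free and the ratio tests multiplied out. Condition 1 below makes the predicted reduction nonnegative, so the two forms of each test agree whenever the ratio is defined.

The three conditions on the step rule are also theirs. Each is to hold for all $g$, all symmetric $B$ and all $\Delta>0$, with fixed positive constants $\bar c_1,\sigma_1,\bar c_2$.

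*Condition 1.* $\operatorname{pred}(g,B,\Delta)\ge\bar c_1\|g\|\min\{\Delta,\ \sigma_1\|g\|/\|B\|\}$, the minimum being $\Delta$ when $B=0$.

*Condition 2.* $\operatorname{pred}(g,B,\Delta)\ge-\bar c_2\lambda_1(B)\Delta^2$.

*Condition 3.* $p(g,B,\Delta)=-B^{-1}g$ whenever $B$ is positive definite and $\|B^{-1}g\|\le\Delta$.

**Theorem 2.2** (Shultz, Schnabel and Byrd). *Let $f:R^n\to R$ be twice continuously differentiable and bounded below, with $\|H(x)\|\le\beta_1$ for all $x$. Let $\{x_k\}$ be generated by Algorithm 2.1 with a step rule satisfying Condition 1.*

I. *If $\|B_k\|\le\beta_2$ for all $k$, then $g_k\to0$.*

II. *Suppose that Condition 3 holds, $B_k=H_k$ for all $k$, and $H$ is Lipschitz continuous with constant $L$. If $x_*$ is a limit point of $\{x_k\}$ and $H(x_*)$ is positive definite, then $x_k\to x_*$ q-quadratically.*

III. *Suppose that Condition 2 holds and $B_k=H_k$ for all $k$. If $x_k\to x_*$, then $H(x_*)$ is positive semi-definite.*

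*Proof.* In every part there is a $\beta>0$ bounding all $\|H(x)\|$ and all $\|B_k\|$. With $\sigma=\min\{1,\bar c_1,\bar c_1\sigma_1\}$, Condition 1 gives

$$\operatorname{pred}_k(\Delta)\ge\sigma G_k\min\{\Delta,\ G_k/\beta\}. \tag{2.1}$$

By (a), $f_k$ is nonincreasing. Hence it converges, and (a) also gives

$$\operatorname{pred}_k(\Delta_k)\to0. \tag{2.2}$$

**Radius bound.** *Suppose that either*

(i) *$G_k\ge\varepsilon>0$ for all large $k$; or*

(ii) *$B_k=H_k$, $\{x_k\}$ converges, and for some $\kappa>0$ we have $\operatorname{pred}_k(\Delta)\ge\kappa\|p_k(\Delta)\|^2$ for all large $k$ and all $\Delta>0$.*

*Then there is a $\delta>0$ such that*

$$\Delta_{k+1}\ge\min\{\Delta_k,\ N_k,\ \delta\}\quad\text{for all large }k. \tag{2.3}$$

To prove this it suffices, by (b), to find $r>0$ such that no radius $\Delta\le r$ fails when $k$ is large. We can then take $\delta=\gamma_1r$. If $\Delta$ fails at iteration $k$, Taylor's theorem gives a point $y$ with $\|y-x_k\|\le\Delta$ and

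$$(1-\eta_2)\operatorname{pred}_k(\Delta)<\operatorname{pred}_k(\Delta)-\operatorname{ared}_k(\Delta)\le\tfrac12\|H(y)-B_k\|\,\|p_k(\Delta)\|^2. \tag{2.4}$$

In case (i), take $r=(1-\eta_2)\sigma\varepsilon/\beta\le\varepsilon/\beta$. For $\Delta\le r$, the left side of (2.4) is at least $\beta r\Delta$ by (2.1), while the right side is at most $\beta\Delta^2$. In case (ii), take $r$ so small that $\|H(y)-H(z)\|\le2(1-\eta_2)\kappa$ for all $y,z$ within $2r$ of $\lim x_k$. In both cases (2.4) is impossible for $\Delta\le r$ and large $k$, which proves (2.3).

*Proof of I.* The difference $G_k-G_{k+1}$ is at most $\|g_{k+1}-g_k\|\le\beta\Delta_k$, and it is also at most $G_k$. So by (2.1) and (a), with $C=2\beta/(\eta_1\sigma)$,

$$G_k^2-G_{k+1}^2\ \le\ 2G_k(G_k-G_{k+1})\ \le\ 2\beta G_k\min\{\Delta_k,\ G_k/\beta\}\ \le\ C(f_k-f_{k+1}). \tag{2.5}$$

Thus $G_k^2-Cf_k$ is nondecreasing. Since $f_k$ converges, $G_k$ has a limit in $[0,\infty]$.

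Suppose the limit is not zero. Then (i) holds, and $N_k\ge G_k/\beta\ge\varepsilon/\beta$ for large $k$. By (2.3), $\Delta_k$ is bounded away from zero, so (2.1) contradicts (2.2).

*Proof of II.* By I, $G_k\to0$ and $g(x_*)=0$. Choose $\mu\in(0,\beta]$ and an open ball $U$ centered at $x_*$ on which $\lambda_1(H)\ge\mu$. If $x_k\in U$, then

$$\|x_k-x_*\|\le G_k/\mu,\qquad \|p_k(\Delta)\|\le N_k\le G_k/\mu\quad\text{for all }\Delta>0. \tag{2.6}$$

The first bound follows from $g_k^T(x_k-x_*)\ge\mu\|x_k-x_*\|^2$. For the second, either $\Delta<N_k$, or $p_k(\Delta)$ is the Newton step by Condition 3.

Hence $x_k\in U$ implies $\|x_{k+1}-x_*\|\le2G_k/\mu$, which puts $x_{k+1}$ in $U$ if $k$ is large. Since the sequence visits $U$ infinitely often, it eventually stays there. By (2.6), $x_k\to x_*$ and $N_k\to0$.

From now on let $k$ be large. Inserting $G_k\ge\mu\|p_k(\Delta)\|$ and $\Delta\ge\|p_k(\Delta)\|$ in (2.1) gives (ii) with $\kappa=\sigma\mu^2/\beta$. As $N_k\to0$, (2.3) becomes

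$$\Delta_{k+1}\ge\min\{\Delta_k,N_k\}. \tag{2.7}$$

It follows that $N_k\le\Delta_k$ for infinitely many $k$, since otherwise the positive sequence $\Delta_k$ would eventually be both nondecreasing and less than $N_k$. For such $k$, $p_k$ is the Newton step, so $G_{k+1}=\|g_{k+1}-g_k-H_kp_k\|\le\frac L2N_k^2$. By (2.6) at $k+1$,

$$\max\{N_{k+1},\ \|x_{k+1}-x_*\|\}\le\frac{L}{2\mu}N_k^2. \tag{2.8}$$

Since $N_k\to0$, (2.8) and (2.7) give $N_{k+1}\le N_k\le\Delta_{k+1}$. By induction, $N_k\le\Delta_k$ and (2.8) hold for all large $k$. Finally, $N_k\le G_k/\mu\le(\beta/\mu)\|x_k-x_*\|$, so (2.8) is the q-quadratic rate.

*Proof of III.* Suppose $\lambda_1(H(x_*))<0$. By continuity of $H$ and Condition 2, there is a $\kappa>0$ such that, for all large $k$, we have $N_k=\infty$ and $\operatorname{pred}_k(\Delta)\ge\kappa\Delta^2$ for all $\Delta>0$. Then (ii) holds, and (2.3) bounds $\Delta_k$ away from zero. This contradicts (2.2). ∎

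## 3. The monotonicity inequality for other algorithms

Inequality (2.5) makes no use of the radius rule (b), and it needs the Hessian only to supply a Lipschitz constant for $g$. It therefore applies outside Algorithm 2.1.

**Corollary 3.1.** *Let $f$ be bounded below, with $g$ Lipschitz continuous with constant $\beta>0$. Suppose that a sequence $\{x_k\}$ satisfies, for some $c>0$ and all $k$,*

$$f_k-f_{k+1}\ge c\,G_k\min\{\|x_{k+1}-x_k\|,\ G_k/\beta\}. \tag{3.1}$$

*Then $G_k^2-(2\beta/c)f_k$ is nondecreasing. If $\liminf G_k=0$, then $G_k\to0$ and*

$$G_k^2\le\frac{2\beta}{c}\Big(f_k-\lim_{j\to\infty}f_j\Big)\quad\text{for all }k.$$

*Proof.* Repeat (2.5) with $\|x_{k+1}-x_k\|$ in place of $\Delta_k$ and $C=2\beta/c$. By (3.1), $f_k$ converges, so $G_k$ has a limit. If that limit is zero, the last inequality says that each term of a nondecreasing sequence is at most its limit. ∎

Both sides of (3.1) vanish at an iteration that rejects its step. So, after enlarging $\beta$ if necessary, (3.1) holds for any trust region method with Cauchy decrease, bounded model Hessians and a positive acceptance threshold. The corollary thus also replaces the passage from $\liminf$ to $\lim$ in the textbook proofs cited in § 1. It does rely on Lipschitz continuity of $g$, which the hypotheses of Theorem 2.2 provide. The excursion argument remains useful when $g$ is only uniformly continuous.
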